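# A note on the VC dimension of 1-dimensional GNNs on hereditary graph classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daniëls and Geerts showed that a graph neural network (GNN) with one layer, one channel and one parameter has infinite VC dimension on the class of all graphs. We ask whether such minimal GNNs remain as hard to learn as large ones when the inputs are restricted. On every hereditary graph class, we prove that the VC dimension of any fixed piecewise linear architecture of depth $L$ is at most quadratic in that of an explicit 1-dimensional, single-parameter GNN of depth at most $L$. For $L\le2$ the relation is linear. The VC dimension of the single-parameter GNNs is, up to constants, the logarithm of the largest number of distinct walk counts in one graph of the class. This can be exponentially smaller than the known bound in terms of Weisfeiler–Leman colors. Moreover, if the one-layer, single-parameter GNN has finite VC dimension on a hereditary class, then so does every ReLU, sigmoid or tanh architecture.

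## 1 Introduction

Graph neural networks are seldom applied to arbitrary graphs. Their inputs may be planar, have small degree, or be subgraphs sampled from one large network. Such classes are *hereditary*, that is, closed under deleting vertices. The number of examples needed for learning is governed by the VC dimension on the class at hand.

Upper bounds on this dimension are known in terms of the order of the graphs (Scarselli et al., 2018) and the number of colors produced by the Weisfeiler–Leman (1-WL) test (Morris et al., 2023; D'Inverno et al., 2024). On the class of all graphs, Morris et al. showed that it is infinite for width and depth two. Daniëls and Geerts (2024) reduced this to width one, depth one and a single parameter. Both lower bounds use graphs designed for the purpose, so they do not apply to a class prescribed in advance.

This leaves open whether the single-parameter GNN is representative. Is there a hereditary class on which it is easy to learn, while a wider network of the same depth is hard to learn? For piecewise linear activation functions we show that there is none, up to a quadratic loss. Our results are as follows.

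- We determine the VC dimension of the single-parameter GNN and its deeper analogues on every hereditary class, up to constants. The relevant quantity is the number of distinct walk counts.
- We show that this VC dimension controls that of every piecewise linear architecture of the same depth.
- We characterize the hereditary classes on which ReLU, sigmoid and tanh GNNs have finite VC dimension. On every other hereditary class, ReLU GNNs have VC dimension $\Theta(\log n)$ on graphs of order at most $n$, as they do without any restriction.

The last result parallels dichotomies for concepts definable in logic (Grohe and Turán, 2004; Adler and Adler, 2014). Khalife and Basu (2023) showed that piecewise polynomial GNNs of bounded size cannot separate all 1-WL colors, which suggests looking for a quantity other than colors. Our proofs draw on work on distinct degrees in induced subgraphs by Bukh and Sudakov (2007) and Jenssen et al. (2020).

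## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$, and let $\log$ be the binary logarithm. We write $x\lesssim y$ if $x\le c(y+1)$ for a constant $c$ that depends only on the depth and the architecture under discussion, and **never on the graph class**. We write $x\asymp y$ if this holds in both directions. Infinite values are allowed.

### 2.1 Graphs

Graphs are finite, simple and undirected, with vertex labels from a fixed finite set. We write $N(v)$ for the neighborhood of $v$, $d(v)$ for its degree, and $A$ for the adjacency matrix. The row of a matrix $B$ indexed by $v$ is $B_v$. The unit row vector at $v$ is $e_v$, the all-ones column is $\mathbf 1$, and $P_S$ is the diagonal 0/1 matrix of a vertex set $S$.

The number of walks of length $t$ starting at $v$ is $w_t(v)=e_vA^t\mathbf 1$. Let $n_{t,a}(G)$ be the number of vertices with $w_t(v)=a$. The sequence $(n_{t,a}(G))_a$ is the *$t$-histogram* of $G$.

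For a class $\mathcal X$ containing a nonempty graph, let $\mathcal X_n$ be its members of order at most $n$, and put
$$\kappa_L(\mathcal X)=\sup_{G\in\mathcal X,\ t\in[L]}\bigl|\{w_t(v): v\in V(G)\}\bigr|.$$
Thus $\kappa_1(\mathcal X)$ is the largest number of distinct degrees in one graph of $\mathcal X$.

Following Gajarský et al. (2020), a class is *near-covered* if there are $p$ and $D$ with the following property. Each graph in the class has at most $p$ *representative* vertices, and every vertex $v$ has a representative $z(v)$ with $|N(v)\triangle N(z(v))|\le D$. They showed that these are exactly the classes that are first-order interpretable in graphs of bounded degree.

### 2.2 Graph neural networks

An *architecture* fixes a depth $L$, the dimensions of the layers, an initial embedding for each label, and activation functions $\sigma_1,\dots,\sigma_{L+1}$. Its GNNs compute
$$\mathbf h_v^{(s)}=\sigma_s\Bigl(\mathbf W_1^{(s)}\mathbf h_v^{(s-1)}+\mathbf W_2^{(s)}\sum_{u\in N(v)}\mathbf h_u^{(s-1)}+\mathbf b^{(s)}\Bigr),\qquad \xi(G)=\sigma_{L+1}\Bigl(\mathbf w\cdot\sum_v\mathbf h_v^{(L)}+b\Bigr),$$
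with arbitrary real weights and biases. A GNN accepts $G$ if $\xi(G)\ge0$. We call an architecture

- *piecewise linear* if every $\sigma_s$ is piecewise linear with finitely many pieces;
- *tame* if all $\sigma_s$ are definable in one o-minimal expansion of the real field, which covers piecewise linear functions, sigmoid and tanh (Wilkie, 1996);
- *standard* if the initial embedding is $1$, layers $1,\dots,L$ have dimension at least three and use one of ReLU, sigmoid or tanh throughout, and $\sigma_{L+1}$ is the identity.

Let $f(x)=\max\{0,1-|x|\}$. The family $\mathcal T_t$ consists of the following 1-dimensional GNNs of depth $t$, with the single parameter $\gamma\in\mathbb R$:
$$h_v^{(0)}=1,\qquad h_v^{(s)}=\sum_{u\in N(v)}h_u^{(s-1)}\quad(0<s<t),$$
$$h_v^{(t)}=f\Bigl(\gamma-2\sum_{u\in N(v)}h_u^{(t-1)}\Bigr),\qquad \xi_\gamma(G)=\sum_vh_v^{(t)}-1.$$
For $t=1$ this is the piecewise linear GNN of Daniëls and Geerts, with a real parameter, a translated activation function and the constant $-2$ in place of $-1$.

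If $\gamma=2a+x$ with $a\in\mathbb Z$ and $|x|\le1$, then $\xi_\gamma(G)=(1-|x|)\,n_{t,a}(G)-1$. So the classifiers in $\mathcal T_t$ are exactly the tests
$$n_{t,a}(G)\ge b\qquad(a,b\in\mathbb Z,\ b\ge1).\tag{1}$$

A standard ReLU architecture of depth $L$ realizes $\mathcal T_1,\dots,\mathcal T_L$. Indeed, spare layers can copy a nonnegative input, and $f$ is a linear combination of three ReLUs.

### 2.3 VC dimension

Graphs $G_1,\dots,G_m$ are *shattered* by a family $\mathcal F$ if every subset of them is the set accepted by some member of $\mathcal F$. The supremum of such $m$ over graphs in $\mathcal X$ is $\operatorname{VC}_{\mathcal X}(\mathcal F)$. We abbreviate
$$\tau_L(\mathcal X)=\max_{t\in[L]}\operatorname{VC}_{\mathcal X}(\mathcal T_t).$$

We use three classical facts.

- A family of subsets of a $p$-element set that shatters no set of more than $s$ elements has at most $(p+1)^s$ members (Sauer, 1972).
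- The sum of a uniformly random subset of $s$ nonzero reals takes any given value with probability at most $s^{-1/2}$ (Erdős, 1945).
- Any $s\ge1$ polynomials of degree at most $\delta\ge1$ in $p$ variables have at most $(c\delta s)^p$ sign vectors in $\{-,0,+\}^s$, for an absolute constant $c$ (Warren, 1968; Goldberg and Jerrum, 1995).

## 3 Formal statement of previous and new results

The two closest results are the following.

**Theorem 3.1** (Morris et al., 2023). *If 1-WL produces at most $u$ colors on each graph of $\mathcal X$, then every piecewise linear architecture $\mathcal A$ satisfies $\operatorname{VC}_{\mathcal X}(\mathcal A)\lesssim\log u$.*

**Theorem 3.2** (Daniëls and Geerts, 2024). *Piecewise linear GNNs of width and depth one, with one variable parameter, have infinite VC dimension on the class of all graphs.*

Our first result extends Theorem 3.2 to all hereditary classes and makes it quantitative. The constants do not depend on the class, so the result also applies to finite classes, such as the induced subgraphs of a single graph.

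**Theorem 3.3.** *For every $L\ge1$ and every hereditary class $\mathcal X$, we have $\tau_L(\mathcal X)\asymp\log\kappa_L(\mathcal X)$.*

Our main result compares these GNNs with all piecewise linear ones.

**Theorem 3.4.** *Let $\mathcal A$ be a piecewise linear architecture of depth $L$. For every hereditary class $\mathcal X$,*
$$\operatorname{VC}_{\mathcal X}(\mathcal A)\lesssim\begin{cases}\tau_L(\mathcal X)&\text{if }L\le2,\\ \tau_L(\mathcal X)^2&\text{if }L\ge3.\end{cases}$$
*In particular, a standard ReLU architecture satisfies $\log\kappa_L\lesssim\operatorname{VC}_{\mathcal X}(\mathcal A)\lesssim(\log\kappa_L)^2$, and $\operatorname{VC}_{\mathcal X}(\mathcal A)\asymp\log\kappa_L$ if $L\le2$.*

Colors cannot replace walk counts here. On graphs of maximum degree at most $\Delta$, we have $\Delta+1\le\kappa_L\le\Delta^L+1$. Yet one such graph can have $2^\Delta$ colors after two rounds: for each subset of $[\Delta]$, include a tree whose root has one neighbor of each degree in that subset. Theorem 3.1 is therefore exponentially loose on this class.

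Depth does matter. Consider the graphs with a vertex cover of size at most $c$, for which $c\le\kappa_1\le2c+1$ and $\kappa_2\le2^c+c$. Take $c$ cover vertices, add one vertex adjacent to each subset of them, and attach leaves until the $i$-th cover vertex has degree $2^{c+i}$. This shows $\kappa_2\ge2^c$. Standard ReLU architectures thus have VC dimension $\Theta(\log c)$ at depth one and $\Theta(c)$ at depth two.

Whether the VC dimension is finite is nevertheless decided at depth one.

**Theorem 3.5.** *For a hereditary class $\mathcal X$, the following are equivalent.*

1. *$\mathcal T_1$ has finite VC dimension on $\mathcal X$.*
2. *$\kappa_1(\mathcal X)$ is finite.*
3. *$\mathcal X$ is near-covered.*
4. *Every tame architecture has finite VC dimension on $\mathcal X$.*

*If these fail, every standard architecture has VC dimension $\Omega(\log n)$ on $\mathcal X_n$. For ReLU it is $\Theta(\log n)$.*

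## 4 A single layer

Since we cannot design the graphs, we obtain shattered sets by counting histograms. The last step of the following proof is the duality argument of Assouad (1983).

**Lemma 4.1.** *Let $n\ge2$. If the graphs of $\mathcal X_n$ have at least $2^r$ different $t$-histograms and $\tau=\operatorname{VC}_{\mathcal X_n}(\mathcal T_t)$, then $r\le(t+2)\,2^{\tau+1}\log n$.*

*Proof.* Associate with each graph the set of tests (1) with $0\le a<n^t$ and $b\in[n]$ that it passes. This set determines the $t$-histogram. There are $n^{t+1}$ tests, so by Sauer's lemma these sets shatter some $s\ge r/((t+2)\log n)$ tests.

Suppose that $s\ge2^{\tau+1}$, and index $2^{\tau+1}$ of these tests by $\mathbf x\in\{0,1\}^{\tau+1}$. For each $j$, some graph $G_j$ passes exactly those with $x_j=1$. Then $G_1,\dots,G_{\tau+1}$ are shattered, a contradiction. ∎

We next show that a graph with many distinct degrees has many induced subgraphs with different degree histograms. Deleting a vertex removes its degree from the histogram, but it also shifts the degrees of its neighbors. The symmetry of $A$ will prevent these two effects from cancelling.

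**Proposition 4.2.** *Let $M$ be a sufficiently large integer. A graph with at least $M^{30}$ distinct degrees has $2^M$ induced subgraphs of order at most $M^{30}$ with different 1-histograms.*

*Proof.* Put $n=M^{30}$ and $\Delta=M^{24}$.

*Step 1: a small subgraph with well-separated degrees.* We use random vertex weights, in the manner of Jenssen et al. (2020). Let $D=2M^{28}$ and $K=\binom M2$. Choose $U=\{u_1,\dots,u_M\}$ with $d(u_{i+1})\ge d(u_i)+D+M$. For each pair $e=(i,j)$ with $i<j$, choose a set $W_e\subseteq N(u_j)\setminus(N(u_i)\cup U)$ of size $D$. Let $W$ be the union of these sets.

Take independent uniform $x_e\in[0,1]$, and put
$$p=\frac1K\sum_ex_e\mathbf 1_{W_e}\in[0,1]^W,\qquad \ell_i(p)=\sum_{v\in W\cap N(u_i)}p_v.$$
For $e=(i,j)$, the coefficient of $x_e$ in $\ell_j(p)-\ell_i(p)$ is $D/K$. Hence $|\ell_j(p)-\ell_i(p)|<2\Delta$ has probability at most $4\Delta K/D$. Since $4\Delta K^2/D<1$, we can fix $p$ so that this happens for no pair.

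The polytope $\{p'\in[0,1]^W:\ell_i(p')=\ell_i(p)\text{ for all }i\}$ has an extreme point, which has at most $M$ fractional coordinates. Let $H$ be induced by $U$ and the coordinates equal to $1$. Its order is at most $M+KD\le n$. The degree $a_i$ of $u_i$ in $H$ is within $M$ of $\ell_i(p)$, so the $a_i$ differ pairwise by at least $\Delta$. From now on, $A$ and $d$ refer to $H$.

*Step 2: test functions.* Let $\lambda=6\ln n/\Delta$. For $\mathbf c\in\mathbb C^M$, define
$$g(x)=\sum_{j=1}^Mc_j\operatorname{sech}\bigl(\lambda(x-a_j)\bigr),\qquad F(x)=e^{4\mathrm i\lambda x}g(x),$$
$$b_u(\mathbf c)=F(d(u))+\sum_{v\in N(u)}F'(d(v)).$$
Each $b_u$ is linear in $\mathbf c$. We claim that
$$\|\mathbf c\|_\infty=1\quad\Longrightarrow\quad\max_{u\in V(H)}|b_u(\mathbf c)|\ge\frac1{4\sqrt n}.\tag{2}$$

At any $x$, at most one $a_j$ is closer than $\Delta/2$. The other terms of $g(x)$ have total absolute value at most $\varepsilon=2n^{-2}$. Since $|\operatorname{sech}'|\le\operatorname{sech}$ and $|\operatorname{sech}''|\le\operatorname{sech}$, it follows that
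$$|g'|\le\lambda(|g|+2\varepsilon),\qquad|F'|\le10\lambda,\qquad|F''|\le50\lambda^2.$$
Define column vectors by $q_v=F(d(v))$ and $r_v=e^{4\mathrm i\lambda d(v)}g'(d(v))$. Some $|c_j|$ equals $1$, so $\|\mathbf q\|_2\ge1-\varepsilon\ge\frac12$. Consequently,
$$\|\mathbf r\|_2\le\lambda\bigl(\|\mathbf q\|_2+2\varepsilon\sqrt n\bigr)\le2\lambda\|\mathbf q\|_2.$$
With $T=I+4\mathrm i\lambda A$ we have $\mathbf b=T\mathbf q+A\mathbf r$. As $A$ is real and symmetric, $\|T^{-1}\|\le1$ and $\|T^{-1}A\|\le1/(4\lambda)$. Therefore
$$\|\mathbf b\|_2\ge\|T^{-1}\mathbf b\|_2\ge\|\mathbf q\|_2-\frac{\|\mathbf r\|_2}{4\lambda}\ge\frac14,$$
which proves (2).

*Step 3: deleting vertices.* For $j=1,\dots,M$ in turn, choose $\mathbf c^j$ with $\|\mathbf c^j\|_\infty=1$ and $b_{v_i}(\mathbf c^j)=0$ for all $i<j$. This is possible because there are fewer than $M$ linear constraints. Then use (2) to choose $v_j$ with $|b_{v_j}(\mathbf c^j)|\ge M^{-15}/4$. The vertices $v_j$ are distinct.

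For $\|\mathbf c\|_\infty=1$, let $\Phi_{\mathbf c}(H')$ be the sum of $F$ over the degrees of the vertices of a graph $H'$. It depends only on the 1-histogram of $H'$. Let $S\subseteq\{v_1,\dots,v_M\}$ and $s_v=|N(v)\cap S|\le M$. Then
$$\Phi_{\mathbf c}(H)-\Phi_{\mathbf c}(H-S)-\sum_{u\in S}b_u(\mathbf c)=\sum_{v\notin S}\bigl[F(d(v))-F(d(v)-s_v)-s_vF'(d(v))\bigr]-\sum_{v\in S}s_vF'(d(v)).$$
By Taylor's theorem, the right side has absolute value at most $25nM^2\lambda^2+10M^2\lambda=O(M^{-16}\ln^2M)$. For large $M$ this is less than $M^{-15}/8$.

Given $S\ne S'$, let $j$ be the largest index with $v_j\in S\triangle S'$. The sums of $b_u(\mathbf c^j)$ over $S$ and over $S'$ differ by $\pm b_{v_j}(\mathbf c^j)$. Hence $\Phi_{\mathbf c^j}(H-S)\ne\Phi_{\mathbf c^j}(H-S')$, and the $2^M$ graphs $H-S$ have different 1-histograms. ∎

**Corollary 4.3.** *For hereditary $\mathcal X$ and all $n\ge1$, we have $\log\min\{n,\kappa_1(\mathcal X)\}\lesssim\operatorname{VC}_{\mathcal X_n}(\mathcal T_1)$. In particular, $\log\kappa_1(\mathcal X)\lesssim\tau_1(\mathcal X)$.*

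*Proof.* Let $M=\lfloor\min\{n,\kappa_1\}^{1/30}\rfloor$ and $\tau=\operatorname{VC}_{\mathcal X_n}(\mathcal T_1)$. Either $M$ is below an absolute constant, or Proposition 4.2 and Lemma 4.1 give $M\le90\cdot2^{\tau+1}\log M$. ∎

## 5 Piecewise linear activation functions

### 5.1 Restricted walks

For vertex sets $S_1,\dots,S_t$, the *restricted walk count*
$$w_{S_1,\dots,S_t}(v)=e_vAP_{S_1}\cdots AP_{S_t}\mathbf 1$$
is the number of walks from $v$ whose $i$-th step lands in $S_i$. Let $\omega_L(\mathcal X)$ be the supremum of the number of values of such a function, over all $G\in\mathcal X$, all $t\le L$ and all choices of the sets. The next proof uses the layerwise partition method of Bartlett et al. (1998).

**Proposition 5.1.** *For every class $\mathcal X$ and every piecewise linear architecture $\mathcal A$ of depth $L$, we have $\operatorname{VC}_{\mathcal X}(\mathcal A)\lesssim\log\omega_L(\mathcal X)$.*

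*Proof.* Suppose that $b$ graphs are shattered. Regard each breakpoint of an activation function as a piece of its own. For a parameter vector $\theta$, the *$s$-pattern* of a vertex consists of its label and the pieces containing its pre-activations in layers $1,\dots,s$. The number of possible patterns depends only on $\mathcal A$. Partition the parameter space into *$s$-cells* according to the $s$-patterns of all vertices of the $b$ graphs. There is one 0-cell.

Fix an $(s-1)$-cell and one of the graphs. Let $\pi(v)$ be the $(s-1)$-pattern of $v$, and let $S_\pi$ be the set of vertices with pattern $\pi$. On this cell, each coordinate of the pre-activation in a layer $s'\le s$ has the form
$$\sum_{j=0}^{s'}\ \sum_{\pi_1,\dots,\pi_j}p_{\pi(v),\pi_1,\dots,\pi_j}(\theta)\;w_{S_{\pi_1},\dots,S_{\pi_j}}(v),$$
where the $p$'s are polynomials of degree at most $s'$ and the count for $j=0$ is $1$. This follows by induction on $s'$. The activation function acts at $v$ as an affine map determined by $\pi(v)$, and summing over neighbors prepends one step to the walks.

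The pre-activations of layer $s$ at $v$ are therefore determined by $\pi(v)$ and a constant number of restricted walk counts. Across the $b$ graphs, only $b(2\omega_L)^{O(1)}$ different polynomials occur. Comparing them with the breakpoints splits the cell into $(2b\omega_L)^{O(1)}$ $s$-cells, by Warren's bound.

On each $L$-cell, the argument of $\sigma_{L+1}$ is a polynomial of degree at most $L+1$ for each graph. Acceptance is decided by comparing it with a constant number of reals. One more application of Warren's bound gives $2^b\le(2b\omega_L)^{O(1)}$, so $b\lesssim\log\omega_L$. ∎

It remains to bound $\kappa_L$ and $\omega_L$ in terms of $\tau_L$.

### 5.2 Graphs with few distinct degrees

Part (a) of the next lemma is a form of Lemma 8 of Jenssen et al. (2020), which goes back to Bukh and Sudakov (2007).

**Lemma 5.2.** *Suppose that every induced subgraph of $G$ has at most $\kappa$ distinct degrees. Put $D=6\kappa^2$ and $k=144\kappa^5$.*

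*(a) There are fewer than $2\kappa$ representatives such that every vertex $v$ has a representative $z(v)$ with $|N(v)\triangle N(z(v))|\le D$.*

*(b) We can write $A=B+E$, where $B$ is a 0/1 matrix and $E$ has at most $k$ nonzero entries in each row and column. Moreover, $B=YZ^{\mathsf T}$ for 0/1 matrices $Y,Z$ with at most $k$ columns.*

*Proof.* (a) Take a maximal set of vertices whose neighborhoods differ pairwise in more than $D$ elements. Suppose that it has a subset $U$ of size $2\kappa$. Keep $U$, and keep every other vertex independently with probability $1/2$.

Two vertices of $U$ are distinguished by at least $4\kappa^2$ vertices outside $U$, so their degrees agree with probability at most $1/(2\kappa)$. The expected number of agreeing pairs is thus less than $\kappa$. In some outcome $U$ has more than $\kappa$ distinct degrees, a contradiction.

(b) Call a vertex $h$ *heavy* if $A_{vh}\ne A_{z(v)h}$ for more than $4\kappa D^2=k$ vertices $v$. More than $2D^2$ of these vertices then share a representative $z$. Call them the *witnesses* of $h$, and assign to $h$ the triple $(z(h),z,A_{zh})$.

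Suppose that $D+1$ heavy vertices $h_0,\dots,h_D$ receive the same triple. Each set $N(h_i)\triangle N(h_0)$ has at most $2D$ elements, so some witness $v$ of $h_0$ lies in none of them. Then $A_{vh_i}=A_{vh_0}\ne A_{zh_0}=A_{zh_i}$ for all $i$, contradicting (a). Hence there are at most $8\kappa^2D$ heavy vertices.

Set $B_{vh}=A_{vh}$ if $h$ is heavy, and $B_{vh}=A_{z(v)h}$ otherwise. Then $E=A-B$ has at most $D$ nonzero entries per row and at most $k$ per column. Also, $B$ is a sum of outer products of 0/1 vectors, one for each representative and one for each heavy vertex. There are at most $2\kappa+48\kappa^4\le k$ of these. ∎

### 5.3 Signatures

Until the final proof of this section, $\mathcal X$ is hereditary and $\tau=\tau_L(\mathcal X)$ is finite. Put $k=144\kappa_1(\mathcal X)^5$ and $K=(2k+1)^{2L+2}$. Corollary 4.3 gives $\log K\lesssim\tau$. We can therefore choose an integer $m\lesssim\tau$ such that $M=2^m$ satisfies
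$$M\ge K\qquad\text{and}\qquad\frac{(M/2)^{1/L}}K-2-4Km>7m(L+2)\,2^{\tau+1}.\tag{3}$$

Fix $G\in\mathcal X$, and write $A=B+E$ as in Lemma 5.2. Let $\Gamma$ be the graph joining distinct $u,v$ whenever $E_{uv}$ or $E_{vu}$ is nonzero. Let $\Gamma_r(v)$ be the ball of radius $r$ around $v$ in $\Gamma$. For $r\le2L+2$ it has at most $K$ vertices.

Let $\mathcal R$ be the span of the row vectors $B_uA^i$ with $u\in V(G)$ and $0\le i<L$. Its dimension is at most $kL\le K$. There is a vertex set $X$ with $|X|\le M^6$ such that
$$\text{every vector of }\mathcal R\text{ has either no or at least }M^5\text{ nonzero entries outside }X.\tag{4}$$
To find it, start with $X=\emptyset$ and repeatedly add the support of a vector violating (4). Each step adds fewer than $M^5$ vertices and enlarges the subspace of $\mathcal R$ supported in $X$, so there are at most $K$ steps. We write $\overline\alpha$ for the restriction of a vector $\alpha$ to $V(G)\setminus X$.

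A *gadget* with root $v$ is a pair $(v,C)$ such that $v\in C\subseteq\Gamma_L(v)$ and $\Gamma_{L+1}(v)\cap X=\emptyset$. Two gadgets are *apart* if the balls $\Gamma_{L+1}$ around their roots are disjoint. For a gadget, define
$$\phi_s=e_v(EP_C)^s,\qquad\rho_0=0,\qquad\rho_{s+1}=\rho_sA+\phi_sB.$$
Informally, $\phi_s$ records the walks that stay in $C$ using only $E$, and $\rho_s$ records those that have used $B$. We have $\rho_1,\dots,\rho_L\in\mathcal R$. The *signature* of the gadget is $(\overline{\rho_1},\dots,\overline{\rho_L})$.

**Lemma 5.3.** *Any family of pairwise apart gadgets with different signatures has fewer than $M$ members.*

*Proof.* Suppose that $(v_i,C_i)$, $i\in[M]$, is such a family. For a pair $e=\{i,j\}$, let $t_e$ be the first position where the two signatures differ, and put $\delta_e=\rho^i_{t_e}-\rho^j_{t_e}$. By (4), we can choose $M^4$ vertices in the support of $\delta_e$ that lie outside $X$ and outside the balls $\Gamma_{L+1}$ of all $M$ roots. Let $W$ be the set of all chosen vertices.

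For $I\subseteq[M]$ and $W'\subseteq W$, consider the subgraph induced by
$$S=X\cup W'\cup\bigcup_{i\in I}C_i.$$
It belongs to $\mathcal X$ and has at most $M^7$ vertices. No edge of $\Gamma$ joins two of the *blocks* $X\cup W'$ and $C_i$, $i\in I$.

*Separating the roots.* For $e=\{i,j\}\subseteq I$ and $s\le t_e$, we have
$$(e_{v_i}-e_{v_j})(AP_S)^s=\phi_s^i-\phi_s^j+(\rho_s^i-\rho_s^j)P_S.$$
This follows by induction on $s$, because $\phi^i_sEP_S=\phi^i_{s+1}$, and because $\rho^i_s-\rho^j_s$ is supported in $X\subseteq S$ when $s<t_e$. Multiplying by $\mathbf 1$ shows that, in $G[S]$, the difference $w_{t_e}(v_i)-w_{t_e}(v_j)$ equals $\sum_{u\in W'}\delta_e(u)$ plus a term independent of $W'$. For uniformly random $W'$, it vanishes with probability at most $M^{-2}$.

Call $I$ *good* if $|I|\ge M/2$ and the roots $v_i$, $i\in I$, have different vectors $(w_1,\dots,w_L)$ in $G[S]$. By a union bound, each $I$ of size at least $M/2$ is good with probability at least $1/2$. We can thus fix $W'$ so that at least $2^{M-2}$ sets are good.

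*Making the blocks independent.* Define the *statistic* of a vertex set $C$ as the list of matrices
$$Z^{\mathsf T}P_C(EP_C)^sY,\qquad Z^{\mathsf T}P_C(EP_C)^s\mathbf 1\qquad(0\le s<L).$$
The statistic of $S$ is the sum of those of its blocks. It has at most $Lk(k+1)\le K$ integer entries, and the gadgets together contribute at most $MK^2\le M^3$ in absolute value to each. So it takes at most $M^{4K}$ values as $I$ varies. Some family $\mathcal I$ of at least $2^{M-2-4Km}$ good sets therefore shares one statistic.

Put $E_S=P_SEP_S$, so that $P_SAP_S=E_S+P_SYZ^{\mathsf T}P_S$. For $u\in S$ and $t\le L$, expanding the $t$-th power writes the walk count $w_t(u)$ in $G[S]$ as $e_uE_S^t\mathbf 1$ plus a sum of products
$$(e_uE_S^{s_0}Y)\,(Z^{\mathsf T}P_SE_S^{s_1}Y)\cdots(Z^{\mathsf T}P_SE_S^{s_l}\mathbf 1)$$
with all exponents below $L$. The term $e_uE_S^t\mathbf 1$ and the first factor depend only on the block of $u$. The other factors belong to the statistic. Hence $w_t(u)$ is the same for all $I\in\mathcal I$ for which $u\in S$.

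For each $t$, it follows that the $t$-histogram of $G[S]$ has the form $\eta_0+\sum_{i\in I}\eta_i$ for $I\in\mathcal I$. Here $\eta_i$, for $i\ge1$, is a fixed vector with at most $K$ nonzero entries, namely the histogram of the block $C_i$.

*Counting histograms.* Take one $I\in\mathcal I$. Since it is good, for some $t\le L$ its roots have at least $(M/2)^{1/L}$ values of $w_t$. The supports of the corresponding $\eta_i$ cover these values, so $r\ge(M/2)^{1/L}/K$ of the $\eta_i$ are linearly independent.

A member of $\mathcal I$ is determined by its $t$-histogram and its intersection with the other $M-r$ indices. There are thus at least $2^{r-2-4Km}$ different $t$-histograms. By (3), this contradicts Lemma 4.1 with $n=M^7$. ∎

Fix a maximal family as in Lemma 5.3, and let $\Sigma$ be its set of signatures, so that $|\Sigma|<M$. Call $v$ *typical* if $\Gamma_{L+1}(v)$ avoids $X$ and the balls $\Gamma_{L+1}$ around the roots of this family. At most $(|X|+M)K\le M^8$ vertices are not typical. By maximality,
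$$\text{every gadget with a typical root has its signature in }\Sigma.\tag{5}$$

### 5.4 Counting walks

**Lemma 5.4.** *For $t\le L$, the function $w_t$ takes $2^{O(m)}$ values on $G$.*

*Proof.* For typical $v$, consider the gadget $(v,\Gamma_L(v))$. It satisfies $\phi_s=e_vE^s$ and $e_vA^s=\phi_s+\rho_s$ for $s\le L$. Suppose that the gadgets of $v$ and $v'$ have the same signature. Then for all $s\le L$, the vector $\zeta_s=(e_v-e_{v'})A^s$ has at most $|X|+2K\le M^7$ nonzero entries.

Every entry of $\zeta_{s+1}$ is at most $\|\zeta_s\|_1$ in absolute value, so $\|\zeta_s\|_1\le2M^{7s}$. Hence $|w_t(v)-w_t(v')|\le2M^{7L}$. By (5), $w_t$ takes at most $M^8+M(2M^{7L}+1)$ values. ∎

For restricted walks we first record a consequence of the symmetry of $A$.

**Lemma 5.5.** *The map $\alpha\mapsto(\overline\alpha,\overline{\alpha A})$ is injective on the span of the rows $B_u$ with $\Gamma_1(u)\cap X=\emptyset$. If $L\ge2$, then $B$ has at most $M^9$ different rows.*

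*Proof.* Let $\alpha$ be in the kernel, and let $\Gamma_1(u)\cap X=\emptyset$. Then $\alpha$ is supported in $X$, the row $E_u$ vanishes on $X$, and $u\notin X$. So
$$0=(\alpha A)_u=\langle\alpha,A_u\rangle=\langle\alpha,B_u\rangle.$$
Thus $\alpha$ is orthogonal to a space that contains it, and $\alpha=0$.

For typical $v$, the gadget $(v,\{v\})$ has $\rho_1=B_v$ and $\rho_2=B_vA+E_{vv}B_v$. By injectivity, its signature and $E_{vv}\in\{0,-1\}$ determine $B_v$. There are therefore at most $2M+M^8\le M^9$ different rows. ∎

Next we show that the rows of $B$ near a typical vertex $v$ span a small space. Let $\Lambda_j$ be the set of vertices at distance $j$ from $v$ in the directed graph with arcs $u\to u'$ for $E_{uu'}\ne0$. Write $\Lambda_{\le j}=\Lambda_0\cup\dots\cup\Lambda_j$, which is contained in $\Gamma_j(v)$. Put
$$\mathcal U_v=\operatorname{span}\{\overline{B_u}:u\in\Lambda_{\le L-1}\},\qquad\mathcal W_v=\operatorname{span}\{B_u:u\in\Lambda_{\le L-2}\}.$$

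**Lemma 5.6.** *Let $v$ be typical and $R=L2^Lm$. Then $\dim\mathcal U_v\le R$ and $\dim\mathcal W_v\le3R$.*

*Proof.* Fix $1\le j\le L-1$ and $J\subseteq\Lambda_j$. Let $C_0$ be a uniformly random subset of $\Lambda_{\le j-1}$ containing $v$. For $u\in J$, let $c_u$ be the $u$-th entry of $e_v(EP_{C_0})^{j-1}E$.

This is a signed count of the shortest directed paths from $v$ to $u$ with inner vertices in $C_0$. Different shortest paths have different sets of inner vertices. So $c_u$ is a nonzero multilinear polynomial of degree $j-1$ in the indicator variables of $C_0$. Such a polynomial is nonzero with probability at least $2^{-(j-1)}$. Fix $C_0$ so that $J'=\{u\in J:c_u\ne0\}$ has at least $2^{-L}|J|$ elements.

For $Q\subseteq J'$, consider the gadget $(v,C_0\cup Q)$. The vectors $\phi_0,\dots,\phi_{j-1}$ do not depend on $Q$, and $\phi_j=\phi_{j-1}EP_{C_0}+\sum_{u\in Q}c_ue_u$. Hence, for a vector $\rho^*$ independent of $Q$,
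$$\rho_{j+1}=\rho^*+\sum_{u\in Q}c_uB_u,\qquad\rho_{j+2}=\rho^*A+\sum_{u\in Q}c_uB_uA+\phi_{j+1}B.$$

Suppose that the vectors $\overline{B_u}$, $u\in J$, are linearly independent. The first identity gives $2^{|J'|}$ different signatures, so $|J|\le2^Lm$ by (5). Summing over $j$ and including $v$ itself gives $\dim\mathcal U_v\le R$.

Suppose instead that $j\le L-2$ and that the vectors $\overline{B_uA}$, $u\in J$, are linearly independent modulo $\mathcal U_v$. Since $\overline{\phi_{j+1}B}\in\mathcal U_v$, the second identity gives $2^{|J'|}$ different signatures, and again $|J|\le2^Lm$. So the vectors $\overline{B_uA}$ with $u\in\Lambda_{\le L-2}$ span a space of dimension at most $2R$. Lemma 5.5 now gives $\dim\mathcal W_v\le R+2R$. ∎

**Lemma 5.7.** *A restricted walk count of length $t\le L$ takes $2^{O(m^2)}$ values on $G$. If $t\le2$, it takes $2^{O(m)}$ values.*

*Proof.* It suffices to count values at typical vertices. Write $P_i=P_{S_i}$. Substituting $A=B+E$ and grouping by the first occurrence of $B$ gives
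$$w_{S_1,\dots,S_t}(v)=e_vEP_1\cdots EP_t\mathbf 1+\sum_{j=0}^{t-1}\beta_j(v)\,y_j,$$
where $\beta_j(v)=e_vEP_1\cdots EP_jB$ and $y_j=P_{j+1}AP_{j+2}\cdots AP_t\mathbf 1$.

The columns $y_j$ do not depend on $v$, and $y_{t-1}$ is a 0/1 vector. The entries of $\beta_j(v)$ are integers of absolute value at most $k^j\le K$. So the first term and the contribution of $X$ to $\beta_{t-1}y_{t-1}$ add up to an integer of absolute value at most $K(|X|+1)\le M^8$. The count at $v$ is determined by this integer and by
$$\beta_0,\dots,\beta_{t-2}\in\mathcal W_v,\qquad\overline{\beta_{t-1}}\in\mathcal U_v.$$

If $t=1$, then $\overline{\beta_0}=\overline{B_v}$ is the first entry of a signature in $\Sigma$, and has fewer than $M$ possible values.

If $t=2$, then $\beta_0=B_v$ has at most $M^9$ possible values. The gadget with $C=\{v\}\cup(\Lambda_1\cap S_1)$ has $\rho_2=B_vA+\beta_1+\epsilon B_v$ for some $\epsilon\in\{0,-1\}$. Given $B_v$, this leaves at most $2M$ possible values of $\overline{\beta_1}$.

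If $t\ge3$, Lemma 5.6 shows that each listed vector lies in a space spanned by at most $3R$ rows of $B$, or by their restrictions. By Lemma 5.5 there are at most $(M^9+1)^{3R}$ spaces of either kind. A vector in such a space is determined by at most $3R$ of its coordinates. So the space contains at most $(2K+1)^{3R}$ integer vectors with entries bounded by $K$. Since $R=O(m)$, there are $2^{O(m^2)}$ possibilities in total. ∎

*Proof of Theorems 3.3 and 3.4.* Suppose that $\mathcal T_t$, with $t\le L$, shatters $G_1,\dots,G_s\in\mathcal X$. Consider a test (1) that accepts a nonempty subset of them, and let $G_j$ be an accepted graph minimizing $n_{t,a}$. The pair $(j,a)$ determines the subset, and $a$ is a value of $w_t$ on $G_j$. Hence $2^s\le1+s\kappa_L$, which gives $\tau_L\lesssim\log\kappa_L$.

The remaining upper bounds are trivial if $\tau_L$ is infinite. Otherwise, $m\lesssim\tau_L$ was chosen independently of $G\in\mathcal X$. Lemma 5.4 gives $\log\kappa_L\lesssim\tau_L$, which proves Theorem 3.3.

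Lemma 5.7 gives $\log\omega_L\lesssim\tau_L^2$, and $\log\omega_L\lesssim\tau_L$ if $L\le2$. Proposition 5.1 then yields the bounds of Theorem 3.4. Its last statement follows because a standard ReLU architecture realizes $\mathcal T_1,\dots,\mathcal T_L$. ∎

## 6 Tame activation functions

We use the fact that a family of sets definable in an o-minimal structure has finite VC dimension (van den Dries, 1998, Chapter 5). As in Morris et al. (2023), we evaluate the GNN on color classes instead of vertices. Recall that the 1-WL color of a vertex in round $0$ is its label. Its color in round $s+1$ consists of its color in round $s$ and the multiset of round-$s$ colors of its neighbors.

*Proof of Theorem 3.5.* Corollary 4.3 shows that 1 implies 2, and Lemma 5.2(a) shows that 2 implies 3. Since $\mathcal T_1$ is contained in a tame architecture, 4 implies 1.

Assume 3, with constants $p$ and $D$, and let $u_s$ be the number of round-$s$ colors of a graph in $\mathcal X$. The next color of $v$ is determined by its current color, by $z(v)$, and by the multisets of colors of $N(v)\setminus N(z(v))$ and $N(z(v))\setminus N(v)$. Therefore
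$$u_{s+1}\le p\,u_s(2u_s+1)^D.$$
So $u_0,\dots,u_L$ are bounded on $\mathcal X$ for every $L$.

The embedding $\mathbf h_v^{(s)}$ depends only on the round-$s$ color of $v$. To evaluate a GNN of depth $L$, it thus suffices to know:

- the label of each round-0 color;
- for each color of rounds $1,\dots,L$, its previous color and its number of neighbors of each previous color;
- the number of vertices of each round-$L$ color.

After padding, these data form a real vector of fixed length. For a tame architecture, acceptance is a definable condition on this vector and the parameters. This proves 4.

Finally, suppose that $\kappa_1(\mathcal X)=\infty$. By Corollary 4.3, $\mathcal T_1$ shatters $\Omega(\log n)$ graphs of $\mathcal X_n$. A standard ReLU architecture realizes $\mathcal T_1$, and Proposition 5.1 gives the matching upper bound since $\omega_L(\mathcal X_n)\le n$.

For sigmoid or tanh, let the first $L-1$ layers output a nonzero constant. Let two neurons of the last layer compute $\sigma\bigl(\mu(d(v)-a\pm\frac12)\bigr)$. As $\mu\to\infty$, their difference tends to a positive multiple of the indicator of $d(v)=a$. After rescaling, the readout bias $\frac12-b$ reproduces the test $n_{1,a}(G)\ge b$ on any finite set of graphs, once $\mu$ is large enough. ∎

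Neither hypothesis of Theorem 3.5 can be dropped. Complete graphs have $\kappa_1=1$, but the sine GNN of Daniëls and Geerts outputs $n\sin(\frac\pi2n\gamma)$ on $K_n$. Its sign on $K_2,K_4,K_8,\dots$ reads off the binary digits of any non-dyadic $\gamma$, so its VC dimension is infinite. As for heredity, the star forests $K_{1,1}\cup\dots\cup K_{1,s}$ have $\kappa_1=\infty$. Their 1-histograms increase with $s$, so $\mathcal T_1$ shatters no two of them.

## 7 Conclusion

On hereditary classes, 1-dimensional GNNs with a single parameter are representative of all fixed piecewise linear architectures. Their VC dimension is given by the number of distinct walk counts, and it determines that of standard ReLU GNNs up to a square. The one-layer version already decides whether all tame GNNs have finite VC dimension.

We do not know whether the square in Theorem 3.4 is needed for $L\ge3$. By Proposition 5.1, it could be removed by showing that $\omega_L$ is polynomial in $\kappa_L$ on hereditary classes. Our constants also grow quickly with width and depth, and we have not tried to optimize them.
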